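# THE LOSS OF DERIVATIVES IN THE CONJUGATE GRADIENT METHOD FOR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Introduction.** The conjugate gradient (CG) method [12] was extended to Hilbert space by Hayes [11] and Daniel [5]. In [5, §1.5] it is applied to an elliptic Dirichlet problem, with one Poisson equation solved at each step, as Kantorovich [13] had done for steepest descent. This construction is now the basic example of operator preconditioning [10], [14], and the spectrum that governs it has been studied closely [7], [8]. Daniel poses the iteration among functions with Hölder continuous second derivatives, and every iterate stays in that class. His convergence theorem, however, like the later ones known to us, measures the error in the Dirichlet norm. We ask whether the iterates converge in the space in which they are constructed, or even uniformly.

In general they do not, and we determine how many derivatives are lost. Consider a smooth bounded domain in $\mathbb R^N$, $N\ge2$. Let $\kappa>1$ be the ratio of the extreme eigenvalues of the leading coefficient matrix, and let $\Lambda$ be the least number $\ge 1$ such that

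$$\sqrt{\kappa-1}\,\sinh u\le\cosh\Lambda u\qquad\text{for all }u>0 .$$

Suppose that the solution and the initial approximation are of class $C^m$, where $m>2$ is not an integer, and that the coefficients have the corresponding Schauder regularity. Let $0\le t\le m$, with $t>0$ if $N=2$. We prove that the iterates converge in $C^t$ whenever

$$\Lambda\,(t+N/2-1)<m+N/2-1 .$$

If the opposite strict inequality holds, then for *every* operator with $C^\infty$ coefficients there is a right side, with solution in $C^m$, for which the iterates are unbounded in $C^t$. Thus convergence in Daniel's class is assured for $\kappa<2$ and can fail for every $\kappa>2$. In three dimensions the iterates for a classical solution need not even be uniformly bounded, although for smooth coefficients steepest descent converges uniformly. We also obtain the sharp threshold in Sobolev norms, and show that a smooth random change of the initial approximation almost surely removes the loss.

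It is known that a residual polynomial may be large on parts of the spectrum that are weakly represented in the initial error [15]. The main step here is a bound, with the best exponent and independent of the number of steps, on how large the CG polynomial can be for a given reduction of the error. Balayage and the Bernstein–Markov property are taken from potential theory and the theory of orthogonal polynomials [17], [18]; see [3] for the use of potential theory in CG estimates. The counterexample is built by the classical gliding hump method.

All steps of the iteration are assumed to be performed exactly. We do not decide the case of equality in the above condition when $\kappa\ge2$.

## 1. The residual polynomials.

**1.0. Preliminaries.** Throughout §1 we assume that *$T$ is a self-adjoint operator in a real Hilbert space $\mathfrak H$, that $0<aI\le T\le BI$, and that $a<A\le B$.* We put $\kappa=A/a$. If $\mathcal E$ is the spectral resolution of $T$, the spectral measure of a vector $x$ is $\|\mathcal E(\cdot)x\|^2$. The letters $C,c$ denote positive constants.

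Let $x_n$ be the CG iterates for $Tx=Th$, and put

$$e_n=h-x_n,\qquad r_n=Te_n,\qquad E(x_n)=\langle e_n,Te_n\rangle,\qquad \epsilon_n=\big(E(x_n)/E(x_0)\big)^{1/2}.$$

We consider only steps with $e_n\ne0$. The following facts are standard [5, §§1.1, 1.2]. We have $e_n=R_n(T)e_0$, where $R_n$ minimizes $E(x_n)$ among polynomials of degree at most $n$ with value $1$ at $0$. In particular $\epsilon_n\le q^n$, where $q=(B-a)/(B+a)$. If $\sigma$ is the spectral measure of $r_0$, then

$$\int R_nQ\,d\sigma=0\quad(\deg Q<n),\qquad \int R_n^2\,d\sigma=\|r_n\|^2. \tag{1.0.1}$$

Hence $R_n$ has $n$ simple zeros $\lambda_1,\dots,\lambda_n$, all in $[a,B]$.

DEFINITION 1.0.1. $\Lambda=\Lambda(\kappa)$ is the least number $\ge1$ such that $\sqrt{\kappa-1}\sinh u\le\cosh\Lambda u$ for all $u>0$.

Thus $\Lambda=1$ exactly when $\kappa\le2$. For $\kappa>2$ we have $\sqrt{\kappa-1}=\min_{u>0}\cosh\Lambda u/\sinh u$. Elementary calculation gives

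$$\Lambda(9)=2,\qquad\Lambda(10+6\sqrt3)=3,\qquad \lim_{\kappa\to\infty}\frac{\Lambda}{\sqrt\kappa}=\max_{u>0}\frac{u}{\cosh u}=0.6627\ldots$$

Let $g_b$ be the Green function of the complement of $[a,b]$ with pole at infinity. We shall use the Bernstein–Walsh inequality

$$|P(z)|\le e^{ng_b(z)}\max_{[a,b]}|P|\qquad(\deg P\le n).$$

If $b=a\coth^2u<A$, then

$$g_b(0)=2u,\qquad g_b(A)=2v,\qquad\text{where }\cosh v=\sqrt{\kappa-1}\,\sinh u. \tag{1.0.2}$$

It follows that

$$\Lambda=\sup_{a<b<A}\frac{g_b(A)}{g_b(0)}, \tag{1.0.3}$$

the supremum being approached as $b\to a$ when $\kappa\le2$.

**1.1. A bound for the residual polynomials.** Two lemmas are needed. The first compares the value of a polynomial at $A$ with its values on a shorter interval. The second says that $R_n$ is seldom much smaller than $\epsilon_n$.

LEMMA 1.1.1. *Let $\kappa>2$. There are $b\in(a,A)$ and a positive measure $\omega$ on $[a,b]$, of mass $\Lambda-1$ and with density at most $C((\lambda-a)(b-\lambda))^{-1/2}$, such that*

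$$W(z)\equiv\log\Big|1-\frac Az\Big|+\int\log\Big|1-\frac\lambda z\Big|\,d\omega(\lambda)\le0\qquad\text{for all real }z\ge a .$$

*Proof.* Let $u$ minimize $\cosh\Lambda u/\sinh u$, and put $b=a\coth^2u$. Then $b<A$ and $v=\Lambda u$ in (1.0.2). The vanishing of the derivative at the minimum gives

$$\Lambda\tanh u=\coth v. \tag{1.1.1}$$

Write $\lambda=\frac12(a+b)+\frac12(b-a)\cos\theta$, $0\le\theta\le\pi$. The harmonic measures on $[a,b]$ of the points $0$ and $A$ are

$$d\omega_0=\frac{\sinh2u}{\cosh2u+\cos\theta}\,\frac{d\theta}\pi,\qquad d\omega_A=\frac{\sinh2v}{\cosh2v-\cos\theta}\,\frac{d\theta}\pi .$$

The first quotient is at least $\tanh u$ and the second is at most $\coth v$. By (1.1.1), $\omega=\Lambda\omega_0-\omega_A$ is positive, and it has the stated mass and density bound.

Let $G(z,p)$ be the Green function of the complement of $[a,b]$ with pole $p$. For $p=0$ and $p=A$,

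$$\int\log|z-\lambda|\,d\omega_p(\lambda)=\log|z-p|+G(z,p)-g_b(p).$$

Since $\Lambda g_b(0)=g_b(A)$, we obtain $W(z)=\Lambda G(z,0)-G(z,A)$. This vanishes on $[a,b]$.

For $z>b$ write $z=\frac12(a+b)+\frac12(b-a)\cosh2y$ with $y>0$. Then

$$G(z,0)=\log\frac{\cosh(y+u)}{\cosh(y-u)},\qquad G(z,A)=\log\left|\frac{\sinh(y+v)}{\sinh(y-v)}\right| .$$

In terms of $X=\tanh y\tanh u\in(0,\tanh u)$, (1.1.1) therefore gives

$$W=\Lambda\log\frac{1+X}{1-X}-\log\left|\frac{1+\Lambda X}{1-\Lambda X}\right|,\qquad \frac{dW}{dX}=\frac{2\Lambda}{1-X^2}-\frac{2\Lambda}{1-\Lambda^2X^2}.$$

So $W$ decreases from $0$ to $-\infty$ on $(0,1/\Lambda)$. On $(1/\Lambda,\tanh u)$ it increases to $2\Lambda u-2v=0$. ∎

LEMMA 1.1.2. *For every $y>0$, the set of real $\lambda$ with $|R_n(\lambda)|<y\epsilon_n$ has Lebesgue measure at most $4B(B/a)^{1/2}y$.*

*Proof.* Let $n\ge1$ and write $1/R_n(\lambda)=\sum_j d_j/(\lambda-\lambda_j)$. Put $D=\sum|d_j|$ and

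$$Q(\lambda)=R_n(\lambda)\sum_j\frac{|d_j|}{\lambda-\lambda_j}.$$

This is a polynomial of degree $n-1$ with $Q(\lambda_j)=\pm1$. Hence $R_n$ divides $Q^2-1$, and (1.0.1) gives $\int Q^2d\sigma=\|r_0\|^2$. Since $\lambda Q-DR_n$ has degree less than $n$,

$$D\|r_n\|^2=\int\lambda QR_n\,d\sigma\le B\|r_0\|\,\|r_n\| .$$

Thus $D\le B(B/a)^{1/2}/\epsilon_n$.

By Boole's identity [4], if all $p_j>0$, the set where $|\sum p_j/(\lambda-\lambda_j)|>Y$ has measure $2\sum p_j/Y$. Treating the positive and negative $d_j$ separately, we find that the set where $|1/R_n|>Y$ has measure at most $4D/Y$. Take $Y=1/(y\epsilon_n)$. ∎

THEOREM 1.1.1. *There is a constant $C$, depending only on $a,A,B$, such that for every initial error and every $n$*

$$\max_{a\le\lambda\le A}|R_n(\lambda)|\le C\epsilon_n^{\,1-\Lambda}.$$

*Proof.* If $\kappa\le2$, each factor $1-\lambda/\lambda_j$ has modulus at most $1$ on $[a,A]$.

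Let $\kappa>2$ and $1/\kappa\le\beta\le1$. Apply Lemma 1.1.1 with $z=\lambda_j/\beta\ge a$ and sum over $j$. This gives

$$\log|R_n(\beta A)|\le-\int\log|R_n(\beta\lambda)|\,d\omega=(1-\Lambda)\log\epsilon_n+\int\log\frac{\epsilon_n}{|R_n(\beta\lambda)|}\,d\omega .$$

By Lemma 1.1.2, the last integrand exceeds $y$ only on a set of Lebesgue measure at most $Ce^{-y}$. Such a set has $\omega$-measure at most $Ce^{-y/2}$. The last integral is therefore bounded above by a constant. ∎

**1.2. Initial errors for which the bound is approached.** In this subsection *$b\in(a,A)$ and $\eta>0$ are fixed, and $g=g_b$.*

DEFINITION 1.2.1. A vector $e$ is *full* on an interval $I$ if $\max_I|P|\le e^{o(n)}\|P(T)e\|$, uniformly for polynomials $P$ of degree at most $n$.

This is the Bernstein–Markov property of the spectral measure on $I$. We show that an exponentially small component near $A$, added to a vector that is full on $[a,b]$, is amplified almost as fast as the Bernstein–Walsh inequality allows.

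LEMMA 1.2.1. *Let $e'$ be full on $[a,b]$, with spectral measure carried by a compact set $K$. Let $I\subset(\max K,A]$ be a compact interval. Suppose that some real polynomial $\Pi$ of degree $d\ge1$ satisfies*

$$|\Pi|<1\ \text{ on }K,\qquad|\Pi|>e^{d(g(A)-\eta)}\ \text{ on }I. \tag{1.2.1}$$

*For each $n$ let $f_n$ have spectral measure carried by $I$, with $\|f_n\|\le e^{-n(g(A)+\eta)}$. Let $R_n$ and $\epsilon_n$ belong to the initial error $e'+f_n$. Then, as $n\to\infty$,*

$$\epsilon_n\ge e^{-ng(0)-o(n)},\qquad\min_I|R_n|\ge\epsilon_n\,e^{n(g(A)-\eta)-o(n)} .$$

*Proof.* Here $\sigma=\sigma'+\sigma''$, where $\sigma'$ and $\sigma''$ are the spectral measures of $Te'$ and $Tf_n$. Also $\epsilon_n$ and $\|r_n\|$ are comparable, uniformly in $n$. For $\deg P\le n$, fullness and the Bernstein–Walsh inequality give

$$|P(z)|^2\le e^{2ng(z)+o(n)}\int P^2d\sigma' .$$

The choice $P=R_n$, $z=0$ proves the first assertion. Since $g\le g(A)$ on $I$, we also get

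$$\int P^2d\sigma''\le e^{-2n\eta+o(n)}\int P^2d\sigma'. \tag{1.2.2}$$

For $P=R_n/(\lambda-\lambda_j)$, (1.0.1) says that $\int(\lambda-\lambda_j)P^2d\sigma=0$. By (1.2.2), $\lambda_j\le\max K+o(1)$ uniformly in $j$. So for large $n$ all zeros of $R_n$ stay a fixed distance away from $I$.

Let $Q=\Pi^{\lfloor n/d\rfloor}$. By (1.2.1) and (1.2.2), $\int Q^2d\sigma\le C$. Let $\lambda^*\in I$ and $z=\lambda^*+i/n$. The polynomial $(Q(z)R_n(\lambda)-R_n(z)Q(\lambda))/(z-\lambda)$ has degree less than $n$, so

$$Q(z)\int\frac{R_n^2}{z-\lambda}\,d\sigma=R_n(z)\int\frac{R_nQ}{z-\lambda}\,d\sigma .$$

The imaginary part of the left integral has modulus at least $c\|r_n\|^2/n$. The right integral has modulus at most $Cn\|r_n\|$. Hence

$$|R_n(z)|\ge cn^{-2}\epsilon_n|Q(z)| .$$

The second inequality in (1.2.1) persists in a complex neighborhood of $I$, so $|Q(z)|\ge ce^{n(g(A)-\eta)}$ for large $n$. Finally,

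$$\left|\frac{R_n(z)}{R_n(\lambda^*)}\right|^2=\prod_j\Big(1+\frac1{n^2(\lambda^*-\lambda_j)^2}\Big)\to1$$

uniformly for $\lambda^*\in I$. ∎

The next lemma allows this device to be repeated indefinitely.

LEMMA 1.2.2. *There are $b'\in(b,A)$ and nondegenerate compact intervals $I_1,I_2,\dots$ in $(b',A)$, each to the right of the preceding one, with the following property. Put $K_j=[a,b']\cup I_1\cup\dots\cup I_j$. Then for each $j\ge1$ some real polynomial satisfies* (1.2.1) *with $K=K_{j-1}$ and $I=I_j$.*

*Proof.* Call a real polynomial $\Pi$ of degree $d\ge1$ admissible for $K$ if $|\Pi|<1$ on $K$ and $|\Pi(A)|>e^{d(g(A)-\eta)}$. One half of a Chebyshev polynomial of $[a,b]$ of high degree is admissible for $[a,b]$. It is therefore admissible for some $K_0=[a,b']$.

Let $\Pi$ be admissible for $K_{j-1}$. Choose $\lambda^*\in(\max K_{j-1},A)$ so near $A$ that $|\Pi(\lambda^*)|>e^{d(g(A)-\eta)}$. For large $l$, the polynomial $\Pi_1=\Pi^l\cdot(\lambda-\lambda^*)/A$ is admissible for $K_{j-1}$, and it vanishes at $\lambda^*$. If $I_j$ is a small enough interval about $\lambda^*$, then $\Pi$ satisfies (1.2.1) and $\Pi_1$ is admissible for $K_j$. ∎

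Take for $T$ multiplication by $\lambda$ in $L^2(a,A)$, and for $e'$ the indicator function of $[a,b]$, which is full by Markov's inequality. The two lemmas and (1.0.3) then show that $\Lambda$ cannot be replaced by a smaller number in Theorem 1.1.1.

## 2. Elliptic equations.

**2.0. The iteration; two estimates.** Unless otherwise stated we assume from now on that *$S\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with $C^\infty$ boundary, that $m>2$ is not an integer, and that*

$$Mx=-\operatorname{div}(\alpha\nabla x)+\gamma x .$$

*Here $\alpha\in C^{m-1}(\bar S)$ is a real symmetric positive definite matrix and $0\le\gamma\in C^{m-2}(\bar S)$. The least and greatest eigenvalues of $\alpha$ over $\bar S$ are $a$ and $A$, with $a<A$.* We call $M$ *smooth* if $\alpha,\gamma\in C^\infty(\bar S)$. Up to sign, Daniel's example is the case of diagonal $\alpha$ and $2<m<3$.

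Let $\mathfrak H=H_0^1(S)$, with $\langle x,y\rangle=\int\nabla x\cdot\nabla y$ and norm $\|x\|$. We write $|x|_t$ for the norm of $C^t(\bar S)$ and $\|x\|_l$ for that of $H^l(S)$. Let $X^m$ be the space of functions in $C^m(\bar S)$ that vanish on $\partial S$.

*We take $k\in C^{m-2}(\bar S)$ and $x_0\in X^m$.* The solution $h$ of $Mh=k$, $h|_{\partial S}=0$, then lies in $X^m$. The iteration of [5, §1.5] is the CG method in $\mathfrak H$ for

$$T=(-\Delta)^{-1}M,\qquad\langle Tx,y\rangle=\int(\alpha\nabla x\cdot\nabla y+\gamma xy).$$

This operator is also bounded on $X^m$. Section 1 applies with any upper bound $B\ge A$ for $T$. Finally we put

$$\nu=\frac N2-1,\qquad\tau=\frac{t+\nu}{m+\nu},$$

*where always $0\le t\le m$ and $t+\nu>0$.*

For complex $z\notin[a,A]$, a suitable unimodular multiple of $\alpha-z$ has uniformly positive definite real part. The equation $(M+z\Delta)y=f$ is then a strongly elliptic system for the real and imaginary parts of $y$. We use the following form of the Schauder theory for such systems [1], [9]: *if $z\notin[a,A]$ and $y\in H_0^1$ is a weak solution with $f\in C^{m-2}(\bar S)$, then $y\in C^m(\bar S)$.*

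LEMMA 2.0.1. *For each $\eta>0$ there is a $C$ such that, for all $x\in X^m$ and all polynomials $P$ of degree at most $n$,*

$$|P(T)x|_m\le C\Big(e^{\eta n}\max_{[a,A]}|P|\;|x|_m+\|P(T)x\|\Big).$$

*Proof.* $T$ is the sum of an operator with spectrum in $[a,A]$ and a nonnegative compact operator. Its spectrum outside $[a,A]$ therefore consists of isolated eigenvalues of finite multiplicity in $(A,B]$. The eigenfunctions lie in $X^m$ by the result just quoted.

Let $\Gamma$ be an ellipse $g_A(z)=\eta'\le\eta$ that avoids these eigenvalues. For $z\in\Gamma$ and $x\in X^m$, the function $y=(T-z)^{-1}x$ solves $(M+z\Delta)y=-\Delta x$, and so belongs to the complexification of $X^m$. By the closed graph theorem, $\Gamma$ lies in the resolvent set of $T$ acting on that space. The resolvent is thus uniformly bounded there on $\Gamma$.

Let $\mathcal E'$ be the spectral projection for the finitely many eigenvalues outside $\Gamma$. Then

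$$P(T)x=\frac1{2\pi i}\oint_\Gamma P(z)(z-T)^{-1}x\,dz+\mathcal E'P(T)x. \tag{2.0.1}$$

Estimate the first term by the Bernstein–Walsh inequality. For the second use the equivalence of norms on the range of $\mathcal E'$. ∎

LEMMA 2.0.2. *For $x\in X^m$ we have $|x|_t\le C\|x\|^{1-\tau}|x|_m^\tau$. If $l$ is an integer with $\theta=(m+\nu)/(l-1)\in(0,1)$, then $|x|_m\le C\|x\|^{1-\theta}\|x\|_l^\theta$ for $x\in H^l\cap\mathfrak H$.*

*Proof.* These are Gagliardo–Nirenberg inequalities. Extend $x$ to $\mathbb R^N$ and split it into dyadic frequency pieces. The maximum of the piece at frequency $2^j$, $j\ge0$, is at most a constant times each of

$$2^{j\nu}\|x\|,\qquad2^{-jm}|x|_m,\qquad2^{j(\nu+1-l)}\|x\|_l .$$

Its $C^t$ norm is at most $C2^{jt}$ times its maximum. For the first inequality with $t<m$, sum the smaller of the first two bounds; the case $t=m$ is trivial. For the second, use the first and third bounds. ∎

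**2.1. Convergence in Hölder norms.**

THEOREM 2.1.1. *For every $\Lambda'>\Lambda$ there is a $C$, independent of $k$, $x_0$ and $n$, such that*

$$|h-x_n|_t\le C\,\epsilon_n^{\,1-\tau\Lambda'}\,|h-x_0|_m .$$

*In particular $x_n\to h$ geometrically in $C^t(\bar S)$ if $\tau\Lambda<1$. If $\kappa<2$, then $x_n\to h$ geometrically in $C^m(\bar S)$.*

*Proof.* Choose $\eta$ with $e^\eta=q^{\Lambda-\Lambda'}$. Since $\epsilon_n\le q^n$, we have $e^{\eta n}\le\epsilon_n^{\Lambda-\Lambda'}$. Theorem 1.1.1 and Lemma 2.0.1 give

$$|e_n|_m\le C\epsilon_n^{1-\Lambda'}|e_0|_m .$$

Also $\|e_n\|\le C\epsilon_n|e_0|_m$, and Lemma 2.0.2 yields the estimate.

If $\kappa<2$, take $\Gamma$ so near $[a,A]$ that $|1-z/\lambda|\le q_1<1$ for all $z\in\Gamma$ and $\lambda\in[a,B]$. Then $|R_n|\le q_1^n$ on $\Gamma$, and (2.0.1) proves the last assertion. ∎

COROLLARY 1. *If $M$ is smooth and $k,x_0\in C^\infty(\bar S)$, then $|h-x_n|_t=O(\epsilon_n^{1-\eta})$ for every $t\ge0$ and $\eta>0$.*

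*Proof.* Take $m$ large. ∎

**2.2. Wave packets; a random initial approximation.** We need the usual approximate eigenfunctions of $T$, with control of their size in other norms.

LEMMA 2.2.1. *There are $C_0,\delta_0>0$ such that for each $\lambda\in[a,A]$ and $0<\delta\le\delta_0$ there is a family of real functions $\varphi_\rho\in C_c^\infty(S)$, $0<\rho\le\delta$, with*

$$\|\varphi_\rho\|=1,\qquad\|(T-\lambda)\varphi_\rho\|\le C_0\delta,\qquad\|\Delta\varphi_\rho\|_{L^2}\le\frac{C_0}{\delta\rho}. \tag{2.2.1}$$

*Moreover, with constants independent of $\rho$ and $x$,*

$$\|\varphi_\rho\|_l\le C\rho^{1-l}\quad(l\ge1),\qquad|\langle x,\varphi_\rho\rangle|\le C\rho^{t+\nu}|x|_t\quad(x\in X^m). \tag{2.2.2}$$

*Proof.* The product of $\bar S$ and the unit sphere is connected. Hence $\lambda=\zeta_0\cdot\alpha(s^*)\zeta_0$ for some $s^*\in\bar S$ and some unit vector $\zeta_0$. For small $\delta$, $S$ contains a ball of radius $\delta$ whose center $s_0$ is within $2\delta$ of $s^*$.

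Fix a real $\psi\ne0$ in $C_c^\infty$ of the unit ball, and an integer $j>m/2$. Put

$$\phi(y)=c\,\Delta^j\big(\psi(y)\cos(\zeta_0\cdot y/\delta)\big),\qquad\varphi_\rho(s)=\rho^{-\nu}\phi\Big(\frac{s-s_0}\rho\Big),$$

where $c$ is chosen so that $\|\nabla\phi\|_{L^2}=1$. Then $\|\varphi_\rho\|=1$.

The Fourier transform $\hat\phi(\zeta)$ is a multiple of

$$|\zeta|^{2j}\big[\hat\psi(\zeta-\zeta_0/\delta)+\hat\psi(\zeta+\zeta_0/\delta)\big].$$

The symbol $p(\zeta)=\zeta\cdot\alpha(s^*)\zeta/|\zeta|^2-\lambda$ is homogeneous of degree zero and vanishes at $\pm\zeta_0$. Therefore $|p(\zeta)|\le C\delta\,|\zeta\mp\zeta_0/\delta|$. Since $\hat\psi$ decreases rapidly, we obtain, uniformly in $\lambda$,

$$\big\||\zeta|^2\hat\phi\big\|_{L^2}\le C/\delta,\qquad\big\|p\,|\zeta|\hat\phi\big\|_{L^2}\le C\delta .$$

The first bound gives the estimate for $\Delta\varphi_\rho$. The second is invariant under dilation and gives

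$$\Big|\int(\alpha(s^*)-\lambda)\nabla\varphi_\rho\cdot\nabla y\Big|\le C\delta\|y\|\qquad(y\in\mathfrak H).$$

On the support of $\varphi_\rho$ we have $|\alpha-\alpha(s^*)|\le C\delta$, and $\|\varphi_\rho\|_{L^2}\le C\rho$. This proves (2.2.1).

The first part of (2.2.2) follows by scaling. For the second, write

$$\langle x,\varphi_\rho\rangle=-\rho^\nu\int x(s_0+\rho y)\,\Delta\phi(y)\,dy .$$

Since $\Delta\phi$ is orthogonal to all polynomials of degree at most $m$, we may subtract from $x$ its Taylor polynomial at $s_0$. The remainder is at most $C\rho^t|x|_t$. ∎

By (2.2.1), the spectral measure of $\varphi_\rho$ gives mass at least $3/4$ to the interval $[\lambda-2C_0\delta,\lambda+2C_0\delta]$.

Let $y_j$ be the Dirichlet eigenfunctions of $-\Delta$, orthonormal in $\mathfrak H$, with eigenvalues $\mu_j\asymp j^{2/N}$. Let $\xi_j$ be independent and uniformly distributed on $[-1,1]$, and put

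$$w=\sum_{j\ge1}j^{-\log j}\,\xi_j\,y_j .$$

Each norm $|y_j|_l$ grows at most like a power of $j$. So $w\in C^\infty(\bar S)$ and $w=0$ on $\partial S$. The distribution of $w$ depends only on $S$.

LEMMA 2.2.2. *Fix $e\in\mathfrak H$. Almost surely there is a $C$ such that*

$$\|\mathcal E(I)(e-w)\|\ge\exp\big(-C\log^2(2+1/|I|)\big)$$

*for every nondegenerate interval $I\subset[a,A]$. Any vector satisfying these bounds for all $I\subset[a,b]$ is full on $[a,b]$.*

*Proof.* Let $I$ be closed and of small length $\ell$. Apply Lemma 2.2.1 at its midpoint with $\rho=\delta=\ell/(4C_0)$. We obtain $\varphi=\sum a_jy_j$ with

$$\sum a_j^2=1,\qquad\|\mathcal E(I)\varphi\|\ge\sqrt3/2,\qquad\sum\mu_ja_j^2\le C\ell^{-4}.$$

For an integer $J\le C\ell^{-2N}$, the terms with $j>J$ have total norm at most $1/4$. Hence $\|\mathcal E(I)y_j\|\ge1/(2J)$ for some $j\le J$. Conditioning on all the random variables except $\xi_j$ gives

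$$\Pr\Big\{\|\mathcal E(I)(e-w)\|\le\ell^2\,\frac{J^{-\log J}}{2J}\Big\}\le\ell^2 .$$

These probabilities have a finite sum over the small dyadic subintervals of $[a,A]$. Every interval contains a dyadic interval of comparable length, so the Borel–Cantelli lemma proves the first assertion.

If $\deg P\le n$, Markov's inequality gives $|P|\ge\frac12\max_{[a,b]}|P|$ on a subinterval of $[a,b]$ of length $(b-a)/(4n^2)$. Fullness follows, with a factor $\exp(O(\log^2n))$. ∎

THEOREM 2.2.1. *Fix $M$, $k$ and $x_0$ as in §2.0, and start the CG iteration from $x_0+w$. Then almost surely*

$$|h-x_n|_m\le e^{o(n)}\epsilon_n,\qquad\limsup_{n\to\infty}|h-x_n|_m^{1/n}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* By Lemma 2.2.2 the initial error is almost surely full on $[a,A]$. Thus $\max_{[a,A]}|R_n|\le e^{o(n)}\epsilon_n$. Lemma 2.0.1, in which $\eta$ is arbitrary, gives the first assertion.

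For the second, compare $R_n$ with a Chebyshev polynomial for $[a,A+\delta]$, multiplied by a fixed polynomial vanishing at the eigenvalues above $A+\delta$. Then let $\delta\to0$. ∎

**2.3. Divergence.** For the rest of the paper we assume that *$M$ is smooth.* To apply §1.2 we must localize in the spectrum without losing regularity.

LEMMA 2.3.1. *For each integer $l\ge1$ there are $C$ and $L$ such that*

$$\|\chi(T)x\|_l\le C\|\chi\|_{C^L}\|x\|_l\qquad\text{for all }\chi\in C_c^\infty(0,B+1),\ x\in H^l\cap\mathfrak H .$$

*Proof.* Let $|z|\le B+2$ and $0<d=|\operatorname{Im}z|\le1$, and put $M_z=M+z\Delta$. We claim that for smooth $y$ vanishing on $\partial S$,

$$\|y\|_l\le Cd^{-L}\|M_zy\|_{l-2}, \tag{2.3.1}$$

with $C$ and $L$ depending on $l$ but not on $z$. For $l=1$ this follows by taking the imaginary part of $\int(M_zy)\bar y$.

Assume (2.3.1) for $l$, and let $V$ be a smooth vector field tangent to $\partial S$. Then $Vy$ vanishes on $\partial S$. The commutator $[M_z,V]$ has order two, with coefficients bounded uniformly in $z$. Using (2.3.1) twice gives

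$$\|Vy\|_l\le Cd^{-L}\big(\|M_zy\|_{l-1}+\|y\|_l\big)\le Cd^{-2L}\|M_zy\|_{l-1}.$$

Finitely many such fields control all derivatives of order $l+1$, except the pure normal derivative in a collar of the boundary. In that collar let $\mathbf n$ be the normal field. The equation expresses $(\mathbf n\cdot\alpha\mathbf n-z)\,\partial_{\mathbf n}^2y$ in terms of $M_zy$ and of derivatives of order at most one of $y$ and the $Vy$. Since $|\mathbf n\cdot\alpha\mathbf n-z|\ge d$, dividing by this factor and differentiating $l-1$ times costs at most $Cd^{-l}$. This proves (2.3.1) for $l+1$.

For smooth $x$ vanishing on $\partial S$, the function $(T-z)^{-1}x$ is smooth by §2.0. So (2.3.1) gives $\|(T-z)^{-1}x\|_l\le Cd^{-L}\|x\|_l$. By density this holds for all $x\in H^l\cap\mathfrak H$.

Now use the Helffer–Sjöstrand formula [6, §2.2],

$$\chi(T)=\frac1\pi\int_{\mathbb C}\bar\partial\tilde\chi(z)\,(T-z)^{-1}\,d\operatorname{Re}z\;d\operatorname{Im}z .$$

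Here $\tilde\chi$ is an extension of $\chi$, supported in $[0,B+1]+i[-1,1]$, with $|\bar\partial\tilde\chi|\le C\|\chi\|_{C^{L+1}}d^L$. The lemma follows, with $L+1$ in place of $L$. ∎

We can now show that the exponent in Theorem 2.1.1 is exact for each smooth operator.

THEOREM 2.3.1. *Let $M$ be smooth and $0<\Lambda'<\Lambda$. There is a $k\in C^{m-2}(\bar S)$ such that the CG iteration started from $x_0=0$ satisfies*

$$\limsup_{n\to\infty}\frac{|h-x_n|_t}{\epsilon_n^{\,1-\tau\Lambda'}}=\infty .$$

*In particular, if $\tau\Lambda>1$, there is such a $k$ for which $\sup_n|x_n|_t=\infty$.*

*Proof.* By (1.0.3) we may choose $b\in(a,A)$ and $\eta>0$ such that, with $g=g_b$,

$$\tau g(A)-2\eta>\tau\Lambda'g(0). \tag{2.3.2}$$

Take $b'$, $I_j$ and $K_j$ from Lemma 1.2.2. Fix a value of $w$ for which Lemma 2.2.2 holds with $e=0$. Choose a real $\chi_0\in C_c^\infty(0,b')$ equal to $1$ on $[a,b]$, and put $h_0=\chi_0(T)w$. By Lemma 2.3.1, $h_0\in X^m$. It is full on $[a,b]$, and its spectral measure is carried by $K_0$. Let $\mathfrak B_0$ be the closed unit ball about $h_0$ in $X^m$.

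Suppose that $h_{j-1}\in X^m$ has been constructed, with spectral measure carried by $K_{j-1}$ and equal to that of $h_0$ on $[a,b]$. Suppose also that a closed ball $\mathfrak B_{j-1}$ about it has been chosen.

Take $\chi\in C_c^\infty(I_j)$ with $0\le\chi\le1$ and $\chi=1$ near the midpoint $\lambda$ of $I_j$. Fix $\delta$ so small that the functions of Lemma 2.2.1 satisfy $\langle\chi(T)\varphi_\rho,\varphi_\rho\rangle\ge3/4$. For large $n$ put

$$\rho=e^{-ng(A)/(m+\nu)},\qquad f_n=e^{-n(g(A)+\eta)}\,\chi(T)\varphi_\rho .$$

Lemma 2.3.1 and (2.2.2) give $\|\chi(T)\varphi_\rho\|_l\le C\rho^{1-l}$. By Lemma 2.0.2, $|\chi(T)\varphi_\rho|_m\le C\rho^{-(m+\nu)}$. Hence

$$|f_n|_m\le Ce^{-n\eta}\to0 .$$

The initial errors $h_{j-1}+f_n$ and $h_{j-1}-f_n$ have the same spectral measure, since $K_{j-1}$ and $I_j$ are disjoint. They therefore have the same $R_n$ and the same $\epsilon_n$. Their $n$th errors $e_n^+$ and $e_n^-$ differ by $2R_n(T)f_n$. By Lemma 1.2.1, $R_n$ has constant sign on $I_j$ for large $n$, and

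$$|\langle e_n^+-e_n^-,\varphi_\rho\rangle|\ge\tfrac32\,e^{-n(g(A)+\eta)}\min_{I_j}|R_n|\ge\epsilon_n\,e^{-2n\eta-o(n)} .$$

Now $\rho^{-(t+\nu)}=e^{n\tau g(A)}$. So by (2.2.2), for at least one of the two signs,

$$|e_n^\pm|_t\ge\epsilon_n\,e^{n(\tau g(A)-2\eta)-o(n)} .$$

Lemma 1.2.1 also gives $\epsilon_n\ge e^{-ng(0)-o(n)}$. With that choice of sign, (2.3.2) shows that $\epsilon_n^{\tau\Lambda'-1}|e_n^\pm|_t\to\infty$.

We may therefore choose $n_j$, larger than the indices chosen earlier, and a sign, so that $h_j=h_{j-1}\pm f_{n_j}$ is interior to $\mathfrak B_{j-1}$ and the initial error $h_j$ yields

$$|e_{n_j}|_t>j\,\epsilon_{n_j}^{\,1-\tau\Lambda'}. \tag{2.3.3}$$

The spectral measure of $h_j$ is carried by $K_j$ and is unchanged on $[a,b]$. Its support is infinite, so the linear system that determines $R_{n_j}$ is nonsingular and $e_{n_j}\ne0$. Thus $R_{n_j}$, $\epsilon_{n_j}$ and $e_{n_j}\in X^m$ depend continuously on the initial error near $h_j$. Choose a closed ball $\mathfrak B_j\subset\mathfrak B_{j-1}$ about $h_j$, of radius at most $1/j$, on which $e_{n_j}\neq0$ and (2.3.3) holds.

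The nested balls have a common point $h\in X^m$. For $k=Mh$ and $x_0=0$, (2.3.3) holds for every $j$. If $\tau\Lambda>1$, take $\Lambda'=1/\tau$. ∎

COROLLARY 1. *If $M$ is smooth and $\kappa>2$, there is a $k\in C^{m-2}(\bar S)$ for which the iterates from $x_0=0$ are unbounded in $C^m(\bar S)$.*

COROLLARY 2. *Let $M$ be smooth, $N=3$, $2<m<3$ and $\kappa\ge113$. There is a $k\in C^{m-2}(\bar S)$ for which the iterates from $x_0=0$ satisfy $\sup_n\max_{\bar S}|x_n|=\infty$.*

*Proof.* For $t=0$ we have $\tau=1/(2m+1)>1/7$. Also $\Lambda>7$, because $\sqrt{112}\,\sinh(1.2/7)>1.814>\cosh1.2$. ∎

Corollary 2 applies, for example, to $M=-\partial_1^2-\partial_2^2-113\,\partial_3^2$ on a ball. For any $N\ge3$ the threshold for uniform convergence is $m=(\Lambda-1)(N-2)/2$, so the number of derivatives needed grows like $\sqrt\kappa$. For $N=2$ uniform convergence always holds, as one sees by taking $t$ small in Theorem 2.1.1.

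**2.4. Sobolev norms; comparison with steepest descent.** In this subsection *$M$ is smooth, $t$ and $m$ are integers with $2\le t\le m$, and $k\in H^{m-2}(S)$, $x_0\in H^m\cap\mathfrak H$.*

THEOREM 2.4.1. *Theorems* 2.1.1 *and* 2.3.1 *remain true with $H^t$, $H^m$, $H^{m-2}$ in place of $C^t$, $C^m$, $C^{m-2}$, and with $\tau=(t-1)/(m-1)$.*

*Proof.* Replace $X^m$ by $H^m\cap\mathfrak H$. Lemma 2.0.1 holds with the same proof, using the $L^2$ regularity theory for strongly elliptic systems [1]. The first inequality of Lemma 2.0.2 becomes the standard inequality $\|x\|_t\le C\|x\|^{1-\tau}\|x\|_m^\tau$. The proof of Theorem 2.1.1 then applies unchanged.

For Theorem 2.3.1 take $\rho=e^{-ng(A)/(m-1)}$. The two estimates needed are

$$\|\chi(T)\varphi_\rho\|_m\le C\rho^{1-m},\qquad|\langle x,\varphi_\rho\rangle|\le C\rho^{t-1}\|x\|_t .$$

The first follows from Lemma 2.3.1 and (2.2.2). For the second, note that on the ball of radius $\rho$ supporting $\varphi_\rho$, the function $x$ is within $C\rho^t\|x\|_t$ in $L^2$ of a polynomial of degree less than $t$. The function $\Delta\varphi_\rho$ is orthogonal to this polynomial and has $L^2$ norm at most $C/\rho$. The rest of the proof is the same. ∎

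Since $\|k-Mx_n\|_{L^2}$ is comparable to $\|e_n\|_2$, the case $t=2$ describes the residual of the differential equation.

COROLLARY 1. *Let $M$ be smooth and $x_0=0$, and put $\kappa_0=2$, $\kappa_1=9$, $\kappa_2=10+6\sqrt3$. Let $l\in\{0,1,2\}$. If $\kappa<\kappa_l$, then $k-Mx_n\to0$ in $L^2(S)$ for every $k\in H^l(S)$. If $\kappa>\kappa_l$, the residuals are unbounded in $L^2(S)$ for some $k\in H^l(S)$.*

The CG method reduces $E$ at least as much as the Chebyshev iteration or steepest descent [5, §1.2], yet neither of those methods loses derivatives in the following sense. The Chebyshev iteration for $[a,B]$ converges in $C^m$ under the assumptions of §2.0, directly by Lemma 2.0.1. Steepest descent is the iteration

$$e_{n+1}=(I-c_nT)e_n,\qquad c_n=\|r_n\|^2/\langle r_n,Tr_n\rangle ,$$

and for it we have the following result.

THEOREM 2.4.2. *Under the assumptions of this subsection, for every $\kappa$, the steepest descent iterates satisfy*

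$$\limsup_{n\to\infty}\|h-x_n\|_m^{1/n}\le q=\frac{B-a}{B+a}.$$

*Proof.* We may suppose that the iteration does not terminate. We use Akaike's theorem [2] in the Hilbert space form of [16, Theorem 4]: the normalized spectral measures of $r_{2n}$, and those of $r_{2n+1}$, converge weakly to measures on the two extreme points of the support of $\sigma$. Hence $c_{2n}$ and $c_{2n+1}$ converge. The polynomials $Q_n=(1-c_{2n}\lambda)(1-c_{2n+1}\lambda)$ therefore converge to a polynomial $Q$.

Fix $\eta>0$, and choose $n_0$ so that $|Q_n-Q|\le\eta$ on $[0,B+1]$ for $n\ge n_0$. On the part of $[a,B]$ where $|Q|\ge q^2+2\eta$, we have $|Q_n|\ge q^2+\eta$. Since $\|e_{2n}\|\le Cq^{2n}$ by the Kantorovich estimate, $e_{2n_0}$ has no spectral mass there.

Choose $\chi\in C_c^\infty(0,B+1)$ equal to $1$ on the rest of $[a,B]$ and supported where $|Q|<q^2+3\eta$. Then

$$e_{2n}=(\chi Q_{n_0}\cdots Q_{n-1})(T)\,e_{2n_0}.$$

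By Leibniz's rule, the function in parentheses has $C^L$ norm at most $Cn^L(q^2+4\eta)^n$. Lemma 2.3.1 gives the same bound for $\|e_{2n}\|_m$. The odd steps follow because $T$ is bounded on $H^m\cap\mathfrak H$ and $c_n\le1/a$. Let $\eta\to0$. ∎

In three dimensions $H^2(S)\subset C(\bar S)$. So for the very data of Corollary 2 to Theorem 2.3.1, steepest descent converges uniformly and geometrically, while the CG iterates are unbounded.
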